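# Locating the Mini-Batch Bottleneck of Hamiltonian Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Franzese et al. (2021) simulate a Hamiltonian stochastic differential equation by visiting mini-batches in random order, with one integrator step of size $\eta$ per batch. They bound the ergodic error by $O(\eta^2)$ and conclude that this rate cannot be improved. We show that it can. An explicit integrator of weak order two, which evaluates only gradients of the current batch and stores nothing, has error $O(\eta^3)$. The error is $O(\eta^4)$ if each pass through the data is followed by its reversal. More accurate integrators, including the exact solution, remain at order two unless the gradient variance is constant. We also prove a matching lower bound: under random reshuffling, no integrator of weak order at least two has error $o(\eta^3)$ for all datasets and observables, however much it computes on its batch.

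## 1 INTRODUCTION

Stochastic gradient Hamiltonian Monte Carlo (Chen et al., 2014) samples a posterior $e^{-U}$ by simulating the stochastic differential equation (SDE)

$$d\theta=r\,dt,\qquad dr=-\nabla U(\theta)\,dt-Cr\,dt+\sqrt{2C}\,dw,\tag{1}$$

where $C>0$ and each step sees only one mini-batch. Independently drawn batches typically leave a bias of order $\eta$. Franzese et al. (2021) treat a pass through $K$ randomly ordered batches as an operator splitting. For integrators of weak order $p$, they obtain an ergodic error $O(\eta^{\min(p,2)})$. They interpret the exponent two as a bottleneck of mini-batching, although their theorem is an upper bound.

Later work has reached order two by other routes. Paulin et al. (2025) prove Wasserstein bounds for symmetric forward and backward sweeps. Matthews and Weare (2018), formally, and Ye et al. (2026), for overdamped dynamics, correct for the covariance of the gradient noise. Higher accuracy is available from methods of a different kind, such as extrapolation across chains (Durmus et al., 2016), piecewise deterministic processes (Bierkens et al., 2019), and the stochastic-query sampler of Chen et al. (2026). We keep the scheme of Franzese et al. and ask how much can be gained by choosing the integrator.

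Our main contribution is the answer for integrators of weak order at least two: **the best ergodic order is exactly three.** Section 4 constructs an integrator that attains it, and that has order four with symmetric sweeps. To our knowledge, these are the first general rates beyond order two for either scheme. Section 5 proves the lower bound. Classical barriers for splitting methods arise from the positivity of time steps (Sheng, 1989; Blanes and Casas, 2005). Ours arises because no single batch knows the curvature of the full posterior.

Our second contribution (Section 3) is a proof of the second-order bottleneck for two natural classes: integrators of weak order at least three, and symplectic Lie–Trotter schemes.

The construction follows the strategy of Abdulle et al. (2014, 2015), who raise the ergodic order of full-gradient methods by integrating error terms by parts. Squared-gradient corrections go back to Takahashi and Imada (1984). The additional difficulty here is that the correction must be computable from one batch.

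## 2 HAMILTONIAN SDES WITH MINI-BATCHES

A *potential* is a smooth function on $\mathbb R^d$ whose derivatives of order at least two are bounded. A *dataset* consists of $K\ge2$ potentials $U_1,\dots,U_K$ whose mean $U$ satisfies $\theta\cdot\nabla U\ge c_1|\theta|^2-c_2$ with $c_1>0$. Thus $U_i$ includes the usual rescaling by $K$.

Write $z=(\theta,r)$ and $H_V=V(\theta)+|r|^2/2$, and let $\rho\propto e^{-H_U}$ be the target. The generator of (1) with potential $V$ is $L_V=A+B_V+D$, where

$$A=r\cdot\nabla_\theta,\qquad B_V=-\nabla V\cdot\nabla_r,\qquad D=C(\Delta_r-r\cdot\nabla_r).$$

Put $L=L_U$. Observables belong to the space $\mathcal P$ of smooth functions that grow at most polynomially, together with all their derivatives. For an operator $M$, the symbol $\rho M$ denotes the functional $\phi\mapsto\rho(M\phi)$. In particular, $\rho(A+B_U)=\rho D=0$. A function is $O(\eta^k)$ if it is bounded by $c\eta^k(1+|z|)^n$ for some $c,n$ and all small $\eta$.

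### 2.1 Numerical integrators

**Definition 1.** An *integrator* assigns to each potential $V$ Markov kernels $P_\eta[V]$ on $\mathbb R^{2d}$ such that

$$P_\eta[V]\phi=\phi+\eta L_V\phi+\sum_{k=2}^4\eta^kA_k[V]\phi+O(\eta^5),\qquad\phi\in\mathcal P,$$

for some linear maps $A_k[V]:\mathcal P\to\mathcal P$.

Franzese et al. use the same kind of expansion. The kernel may depend on $K$, and in any way on the whole function $V$. It does not see the other batches or its place in the pass, and only $z$ is carried between steps.

Expansions of composed kernels multiply as power series, so we calculate modulo $\eta^5$ and write

$$P_\eta[V]=\exp\big(\eta L_V+\eta^2E_1[V]+\eta^3E_2[V]+\eta^4E_3[V]\big).$$

The integrator has *weak order at least* $p\le4$ if $E_1=\dots=E_{p-1}=0$. We call it *stable* if it satisfies the growth conditions in Appendix A.1. The exact solution is stable.

### 2.2 Ergodic errors

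Let $P_i=P_\eta[U_i]$, and let $\pi$ be a uniform permutation. *Random reshuffling* and *symmetric sweeps* are the Markov chains with kernels

$$Q=\mathbb E\,P_{\pi_1}\cdots P_{\pi_K}\qquad\text{and}\qquad Q=\mathbb E\,P_{\pi_1}\cdots P_{\pi_K}P_{\pi_K}\cdots P_{\pi_1}.$$

They take $m=K$ and $m=2K$ steps per transition, respectively. Given invariant laws $\rho_\eta$ of $Q$, the ergodic error is

$$e(\phi)=\rho_\eta(\phi)-\rho(\phi).$$

We say that *the error is* $o(\eta^q)$ on a dataset if there are invariant laws with $e(\phi)=o(\eta^q)$ for every $\phi\in\mathcal P$. Stable integrators have invariant laws for small $\eta$, and our upper bounds hold for every choice of them.

## 3 WHERE THE SECOND-ORDER BOTTLENECK HOLDS

Write

$$Q=\exp\big(m\eta(L+\eta G_1+\eta^2G_2+\eta^3G_3)\big).\tag{2}$$

Let $\bar E_k=K^{-1}\sum_iE_k[U_i]$, and define

$$\sigma^2(\theta)=\frac1K\sum_i|\nabla U_i-\nabla U|^2,\qquad T_f=\nabla f\cdot\nabla_\theta-(\nabla^2f\,r+C\nabla f)\cdot\nabla_r .$$

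**Proposition 1.** *For both schemes,*

$$G_1=\bar E_1,\qquad G_2=\bar E_2+\frac K{12}B_{\sigma^2}.$$

*If $E_1=0$, then $G_3=\bar E_3$ for symmetric sweeps, whereas for random reshuffling*

$$G_3=\bar E_3+\frac{K+1}{24}\sum_iT_{U_i-U}^2.\tag{3}$$

The proofs for this section are in Appendix B. An integrator of weak order three has $E_2=0$, so nothing offsets the term $B_{\sigma^2}$.

**Theorem 1.** *For every stable integrator of weak order at least three, both schemes satisfy*

$$e(\phi)=-\frac{K\eta^2}{12}\operatorname{Cov}_\rho(\sigma^2,\phi)+O(\eta^3).$$

*In particular, the ergodic order is exactly two whenever $\sigma^2$ is not constant.*

To leading order, the chain samples the potential $U+K\eta^2\sigma^2/12$. This is a version of Kapitza's effective potential for rapidly oscillating forces (Landau and Lifshitz, 1976, §30). Smith et al. (2021) found a related term for reshuffled gradient descent. In the toy model of Franzese et al., $\sigma^2$ is constant, so exact integration with reshuffling already has error $O(\eta^3)$ there.

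A *symplectic Lie–Trotter integrator* applies a symplectic map approximating the flow of $H_V$, smooth in $(\eta,z)$ up to $\eta=0$, and then the exact step $e^{\eta D}$. Such an integrator can have $E_2\ne0$, but it cannot use this freedom to pass the bottleneck.

**Theorem 2.** *Let $d=1$ and $W(\theta)=\theta^2+\sin\theta-\theta$. For every symplectic Lie–Trotter integrator and either scheme, the error fails to be $o(\eta^2)$ on some dataset with all $U_i\in\{W,2W\}$.*

## 4 AN INTEGRATOR THAT PASSES THE BOTTLENECK

Subtracting $K\eta^2\sigma^2/12$ from the potential would require the other batches. Instead, we convert this term into one that preserves $\rho$. Define

$$R_V=\frac K6\Big[(\nabla^2V\,\nabla V-\nabla\Delta V)\cdot\nabla_r-(\nabla^2V\,r)\cdot\nabla_\theta\Big].$$

This is a skew-symmetric drift of the kind described by Ma et al. (2015). Its useful properties are

$$\frac1K\sum_iR_{U_i}+\frac K{12}B_{\sigma^2}=R_U,\qquad\rho R_U=0.\tag{4}$$

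We obtain $E_2[V]=R_V$ from two gradient-based steps.

**Correction step.** Set $g=\nabla V(\theta)$, draw $\xi\sim N(0,I_d)$, and return

$$\begin{aligned}\theta'&=\theta-\frac{K\eta}6\big[\nabla V(\theta+\eta^2r)-g\big],\\ r'&=r-\frac{K\eta}{12}\big[\nabla V(\theta-\eta^2g+\sqrt2\eta\xi)+\nabla V(\theta-\eta^2g-\sqrt2\eta\xi)-2g\big].\end{aligned}\tag{5}$$

**Base step of length $h$.** Any stable method of weak order four will do. The following one uses random quadrature, as in Shen and Lee (2019). Set

$$\ell(t)=\Big(1-\frac th\Big)\nabla V(\theta)+\frac th\nabla V(\theta+hr),\qquad k(t)v=\Big(\frac{1-e^{-Ct}}C\,v,\ e^{-Ct}v\Big).$$

Let $\tilde z(t)=(\tilde\theta(t),\tilde r(t))$ solve (1) from $z$, with the gradient replaced by $\ell(t)$. This process is Gaussian and can be sampled exactly. Draw an independent $\tau$ uniformly from $[0,h]$ and return

$$z'=\tilde z(h)-h\,k(h-\tau)\big[\nabla V(\tilde\theta(\tau))-\ell(\tau)\big].\tag{6}$$

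The *corrected integrator* performs (6) with $h=\eta/2$, then (5), then (6) with $h=\eta/2$ again. It uses ten gradients of the current batch, for every $d$ and $K$.

**Theorem 3.** *The corrected integrator is stable and has weak order two. For every dataset and every $\phi\in\mathcal P$,*

$$e(\phi)=O(\eta^3)\ \text{ with random reshuffling},\qquad e(\phi)=O(\eta^4)\ \text{ with symmetric sweeps}.$$

*For functions of $\theta$, these rates also hold after each intermediate step of a pass.*

The proof is in Appendix C.

**Details on the regime.** The constants depend on the dataset, $K$, $d$, $C$ and $\phi$, which are fixed as $\eta\to0$. A bias $\varepsilon$ then permits a step size of order $\varepsilon^{1/3}$ or $\varepsilon^{1/4}$, compared with $\varepsilon^{1/2}$ for exact integration. We make no claim for large $K\eta$, or about the cost relative to full-batch methods.

## 5 THE BOTTLENECK AT ORDER THREE

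The sum in (3) is a diffusion caused by the randomness of the permutation. Shaw and Whalley (2025) found a corresponding third-order mean square error for the reshuffled heavy ball method. The next theorem shows that no choice of $E_2$ and $E_3$ removes its effect.

**Theorem 4.** *Let $d=1$ and $K\ge2$. For every integrator of weak order at least two, there is a dataset on which the error of random reshuffling is not $o(\eta^3)$.*

*If $K\ge3$, every nonempty open subset of $(0,\infty)^K$ contains a vector $a$ such that $U_i(\theta)=a_i\theta^2/2$ is such a dataset.*

The proof is in Appendix D.1. The obstruction thus persists for Gaussian posteriors with nearly identical batches, even if the designer knows every curvature to within a fixed tolerance.

For these datasets, cancelling (3) requires a term that is quadratic in the mean curvature. We show that single-batch corrections supply at most linear growth in it. Analyticity transfers this conflict from large curvatures to every open set.

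As in Franzese et al., our observables may depend on the momentum. Theorem 4 needs this, because one more order can be gained for the position marginal. Such a gain is familiar for full-gradient methods (Leimkuhler and Matthews, 2013).

**Theorem 5.** *There is a stable integrator of weak order two for which random reshuffling, on every dataset, has $e(\phi)=O(\eta^3)$ for all $\phi\in\mathcal P$, and $e(\phi)=O(\eta^4)$ when $\phi$ depends only on $\theta$.*

The construction, in Appendix D.2, uses higher derivatives of the current batch and is not intended for practical use.

## 6 CONCLUSIONS

The $\eta^2$ bottleneck holds for integrators of high weak order and for symplectic Lie–Trotter integrators, but a correction computed from a single batch removes it. Among integrators of weak order at least two, the optimal ergodic order of random reshuffling is three.

We have not determined the optimal order for symmetric sweeps, or for the position marginal alone. Both are at least four. Our lower bounds also leave open integrators of weak order one outside the class of Theorem 2.

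## A ADDITIONAL DERIVATIONS FOR SECTION 2

### A.1 Technical assumptions

We use the following result of Talay (2002); see also Kopec (2013). Under our assumptions on $U$, for $\phi\in\mathcal P$, the function $e^{tL}\phi-\rho(\phi)$ and each of its derivatives are bounded by $ce^{-\lambda t}(1+|z|)^n$ for some $c,n$ and $\lambda>0$. Integration in time gives a solution $u\in\mathcal P$ of

$$Lu=\phi-\rho(\phi).\tag{7}$$

Applying Definition 1 to $(1+|z|^2)^n$ shows that the kernels preserve polynomial bounds, uniformly for small $\eta$. This justifies multiplying their expansions.

Let $b_V(z)=(r,-\nabla V-Cr)$. An integrator is *stable* if its kernels are Feller and the increment $\zeta=z'-z$ satisfies, for every $n$,

$$|\mathbb E\zeta-\eta b_V(z)|\le c\eta^{3/2}(1+|z|),\qquad\|\zeta\|_{L^n}\le c_n(\sqrt\eta+\eta|z|).\tag{8}$$

Since the drifts are Lipschitz, a fixed number of consecutive steps satisfies the same bounds, with the drifts added. Thus $Q$ satisfies (8) with $m\eta b_U$ in place of $\eta b_V$.

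**Lemma 1.** *For a stable integrator, $Q$ has an invariant law for small $\eta$. Each moment of any such law stays bounded as $\eta\to0$.*

*Proof.* Let $\Gamma=H_U+\frac C2\theta\cdot r+\frac{C^2}4|\theta|^2+c_0$. For large $c_0$, it is comparable to $1+|z|^2$. Its Hessian is bounded, and

$$b_U\cdot\nabla\Gamma=-\tfrac C2\big(|r|^2+\theta\cdot\nabla U\big)\le-c\Gamma+c'.$$

Taylor's formula and (8) give

$$Q\Gamma^n\le\Gamma^n+mn\eta\,\Gamma^{n-1}b_U\cdot\nabla\Gamma+c_n\big(\eta\Gamma^{n-1}+\eta^{3/2}\Gamma^n\big)\le(1-\alpha_n\eta)\Gamma^n+\beta_n\eta,$$

where $\alpha_n,\beta_n>0$ and $\eta$ is small, depending on $n$. The Krylov–Bogoliubov theorem gives an invariant law. For any invariant law, iteration and Jensen's inequality give

$$\rho_\eta(\Gamma^n\wedge N)\le\rho_\eta\big([(1-\alpha_n\eta)^j\Gamma^n+\beta_n/\alpha_n]\wedge N\big).$$

Let $j\to\infty$ and then $N\to\infty$. ∎

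### A.2 Ergodic order conditions

The next lemma is a form of the criterion of Abdulle et al. (2014).

**Lemma 2.** *Let $Q$ satisfy (2).*

(a) *Suppose each moment of $\rho_\eta$ stays bounded, $q\le4$, and $\rho G_k=0$ for $1\le k<q$. Then $e(\phi)=O(\eta^q)$. If $q\le3$ and $u$ solves (7), then*

$$e(\phi)=-\eta^q\rho(G_qu)+O(\eta^{q+1}).$$

(b) *If $q\le3$ and the error is $o(\eta^q)$, then $\rho G_k=0$ for all $k\le q$.*

*Proof.* Write $Q-I=m\eta(L+\sum_{k=1}^3\eta^kM_k)$. The series in parentheses equals $(L+\sum_k\eta^kG_k)(I+O(\eta))$. Since $\rho L=0$, we get $\rho M_k=0$ for $k<q$, and $\rho M_q=\rho G_q$ if $q\le3$. The identity $\rho_\eta(Qu-u)=0$ becomes

$$e(\phi)=-\sum_{k=1}^3\eta^k\big[\rho(M_ku)+e(M_ku)\big]+O(\eta^4).$$

Initially $e=O(1)$ on $\mathcal P$. Each substitution into this identity gains one order, up to $q$. One further substitution gives the leading term.

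For (b), convergence on polynomials bounds the moments. If $k\le q$ were the first index with $\rho G_k\ne0$, choose $u$ with $\rho(G_ku)\ne0$. Part (a), applied to $\phi=Lu$, contradicts the hypothesis. ∎

## B ADDITIONAL DERIVATIONS FOR SECTION 3

### B.1 Proof of Proposition 1

For functions $f,g$ of $\theta$, differentiation gives

$$[B_f,B_g]=0,\quad[D,B_f]=CB_f,\quad[L,B_f]=T_f,\quad[B_f,[B_f,L]]=B_{|\nabla f|^2}.\tag{9}$$

Put $B_i=B_{U_i-U}$, $T_i=T_{U_i-U}$ and $X_i=\log P_i$. Then $\sum_iB_i=\sum_iT_i=0$. The Baker–Campbell–Hausdorff (BCH) formula gives

$$\log(P_{\pi_1}\cdots P_{\pi_K})=Z_1+Z_2+Z_3+Z_4,$$

where $Z_k$ is a Lie polynomial of degree $k$ in the $X_i$, and $Z_1=\sum_iX_i$. Reversing $\pi$ multiplies $Z_k$ by $(-1)^{k+1}$, so $\mathbb EZ_2=\mathbb EZ_4=0$.

Brackets with three distinct indices vanish when averaged over relabellings. Those with two indices come from the two-factor BCH formula. Hence

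$$\mathbb EZ_3=\frac1{12}\sum_{i,j}[X_i,[X_i,X_j]]=\frac{K\eta^3}{12}\sum_i[L+B_i,[B_i,L]]+O(\eta^4)=\frac{K^2\eta^3}{12}B_{\sigma^2}+O(\eta^4).$$

The remainder is $O(\eta^5)$ when $E_1=0$.

Modulo $\eta^5$, the only term of the exponential that is nonlinear in $Z_2,Z_3,Z_4$ is $Z_2^2/2$. For random reshuffling, therefore,

$$\log Q=Z_1+\mathbb EZ_3+\tfrac12\mathbb EZ_2^2.$$

Moreover,

$$Z_2=\frac12\sum_{j<l}[X_{\pi_j},X_{\pi_l}]=\eta^2\sum_lc_lT_{\pi_l}+O(\eta^3),\qquad c_l=l-\frac{K+1}2.$$

The expectation of $T_{\pi_j}T_{\pi_l}$ is $\frac1K\sum_iT_i^2$ if $j=l$, and $-\frac1{K(K-1)}\sum_iT_i^2$ otherwise. Since $\sum c_l=0$ and $\sum c_l^2=K(K^2-1)/12$,

$$\mathbb EZ_2^2=\frac{K(K+1)}{12}\eta^4\sum_iT_i^2.$$

Dividing $\log Q$ by $K\eta$ proves the claims for reshuffling.

A symmetric sweep is palindromic, so its logarithm has no terms of even degree in the $X_i$. By BCH, it equals $2Z_1+2Z_3+[Z_2,Z_1]$ modulo $\eta^5$. The random part is $O(\eta^3)$ and so enters the exponential linearly. Thus $\log Q=2Z_1+2\mathbb EZ_3$. ∎

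### B.2 Proof of Theorem 1

Here $G_1=0$ and $G_2=\frac K{12}B_{\sigma^2}$. For a function $f$ of $\theta$, we have $L(fu)=fLu+(r\cdot\nabla f)u$. Integrating against $\rho$, and then by parts in $r$, gives

$$\rho(B_fu)=\rho(fLu)=\operatorname{Cov}_\rho(f,\phi).$$

Lemmas 1 and 2 give the expansion. For the last assertion, take $\phi=\sigma^2$. ∎

### B.3 Proof of Theorem 2

Write $Y_h=\partial_rh\,\partial_\theta-\partial_\theta h\,\partial_r$. Every term in the modified equation of a symplectic method is a Hamiltonian vector field (Hairer et al., 2006, Theorem IX.3.1). For $V=aW$, the coefficient of $\eta^3$ in the logarithm of the symplectic step $\Psi$ is therefore $Y_{h_a}$ for some smooth $h_a$.

Suppose the error is $o(\eta^2)$ on all the stated datasets. Lemma 2 gives $\rho G_1=\rho G_2=0$. Because $\rho D=0$, these conditions are unchanged by formal conjugation with $e^{\eta D/2}$. We may thus replace $\Psi e^{\eta D}$ by $e^{\eta D/2}\Psi e^{\eta D/2}$, for which BCH gives

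$$E_2[aW]=Y_{h_a}+\tfrac1{12}[A+B_{aW},[A+B_{aW},D]]-\tfrac1{24}[D,[D,A+B_{aW}]].$$

By (9), both commutators are affine in $a$. Their averages are obtained by replacing $aW$ with $U=\bar aW$, where $\bar a$ is the mean of the $a_i$. They are therefore annihilated by $\rho$.

Integration by parts shows that $\rho Y_h=0$ exactly when $(A+B_U)h=0$. Also $B_{\sigma^2}=Y_{\sigma^2}$. Put $c=K/12$ and $f_a=h_a+ca^2W'^2$. The condition $\rho G_2=0$ becomes

$$(r\partial_\theta-\bar aW'\partial_r)\Big(\frac1K\sum_if_{a_i}-c\bar a^2W'^2\Big)=0.$$

Since $a_i\in\{1,2\}$, the average of the $f_{a_i}$ is $\alpha+\bar a\beta$, with $\alpha=2f_1-f_2$ and $\beta=f_2-f_1$. The left side is a quadratic polynomial in $\bar a$ that vanishes at $K+1\ge3$ values. Its linear and quadratic coefficients give

$$r\partial_\theta\beta=W'\partial_r\alpha,\qquad W'\partial_r\beta=-2crW'W''.$$

The function $W'$ vanishes exactly at zero. By continuity, the first identity gives $\partial_\theta\beta(0,r)=0$ for all $r$, and the second gives $\partial_r\beta=-2crW''$ everywhere. Hence

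$$0=\partial_r\partial_\theta\beta(0,r)=-2crW'''(0)=2cr$$

for all $r$, a contradiction. ∎

## C ADDITIONAL DERIVATIONS FOR SECTION 4

### C.1 The base step has weak order four

In this subsection, bounds on random variables hold in every $L^n$, uniformly for $t\in[0,h]$, with polynomial weights in $z$.

Let $z(t)$ be the exact solution for $V$, driven by the same Brownian motion as $\tilde z$. Set $\delta(t)=\nabla V(\theta(t))-\ell(t)$, and define $\tilde\delta$ in the same way from $\tilde\theta$. Variation of constants gives

$$z(t)=\tilde z(t)-\int_0^tk(t-s)\delta(s)\,ds.\tag{10}$$

Both $\theta(t)$ and $\tilde\theta(t)$ equal $\theta+tr+N(t)+O(h^2)$, where $N(t)=\sqrt{2C}\int_0^tw(s)\,ds$ is centred and $O(h^{3/2})$. Also $\ell(t)=\nabla V(\theta+tr)+O(h^2)$. Thus $\delta$ and $\tilde\delta$ are $O(h^{3/2})$, with means $O(h^2)$.

The position component of $k$ is $O(h)$. By (10), $\theta(t)-\tilde\theta(t)$ is $O(h^{7/2})$, with mean $O(h^4)$. The same holds for

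$$\delta(t)-\tilde\delta(t)=\nabla^2V(\theta)\big(\theta(t)-\tilde\theta(t)\big)+O(h^{9/2}).$$

Now $z'-z(h)=X+Y$, where

$$X=\int_0^hk(h-s)\tilde\delta(s)\,ds-h\,k(h-\tau)\tilde\delta(\tau),\qquad Y=\int_0^hk(h-s)(\delta-\tilde\delta)(s)\,ds.$$

Here $X=O(h^{5/2})$ is centred given $w$, while $Y=O(h^{9/2})$ has mean $O(h^5)$. Taylor's formula at $z(h)=z+O(h^{1/2})$ yields

$$\mathbb E\phi(z')-\mathbb E\phi(z(h))=\mathbb E[\nabla\phi(z(h))\cdot Y]+O(h^5)=O(h^5).$$

By Dynkin's formula, the base kernel is $\exp(hL_V)$ modulo $h^5$.

### C.2 Proof of Theorem 3

*Stability.* The linear process $\tilde z$ satisfies (8). Since $\nabla V$ is Lipschitz, the quadrature term in (6) and the increment in (5) have $L^n$ norms at most $c_n\eta^2(1+|z|)$. All updates are continuous in $z$ for fixed noise. Hence the integrator is stable.

*Expansion.* In (5), the odd powers of $\xi$ cancel, leaving

$$\theta'-\theta=-\frac{K\eta^3}6\nabla^2V\,r+O(\eta^5),\qquad r'-r=\frac{K\eta^3}6\big(\nabla^2V\,\nabla V-\nabla^3V[\xi,\xi]\big)+O(\eta^5).$$

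Since $\mathbb E\nabla^3V[\xi,\xi]=\nabla\Delta V$, the correction kernel is $I+\eta^3R_V+O(\eta^5)$. The symmetric BCH formula gives

$$P_\eta[V]=e^{\eta L_V/2}e^{\eta^3R_V}e^{\eta L_V/2}=\exp(\eta L_V+\eta^3R_V)\pmod{\eta^5}.$$

Thus $E_1=E_3=0$ and $E_2[V]=R_V$.

*Cancellation.* We have

$$\frac K{12}B_{\sigma^2}=-\frac K6\Big(\frac1K\sum_i\nabla^2U_i\nabla U_i-\nabla^2U\nabla U\Big)\cdot\nabla_r.$$

Apart from $\nabla^2V\nabla V$, the coefficients of $R_V$ are linear in $V$. This proves the first identity in (4). Integrating by parts in $r$ and then in $\theta$ gives the second:

$$\rho\big((\nabla^2U\,r)\cdot\nabla_\theta\phi\big)=\rho\big(\nabla^2U:\nabla_r\nabla_\theta\phi\big)=\rho\big((\nabla^2U\nabla U-\nabla\Delta U)\cdot\nabla_r\phi\big).$$

By Proposition 1, $G_1=0$ and $\rho G_2=0$. For symmetric sweeps, also $G_3=0$. Lemmas 1 and 2 give both rates.

*Intermediate steps.* Let $Q_j$ be the averaged kernel of the first $j$ steps, and let $\phi$ depend only on $\theta$. Through order $\eta^3$, the operator $Q_j-I$ consists of $j\eta^3\bar E_2$ and products of at most three factors from $L,B_1,\dots,B_K$.

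Products with at least two factors $B_i$ annihilate $\phi$. Those with one average to zero, and those with none are annihilated by $\rho$. Finally, $\bar E_2\phi$ is odd in $r$. Hence $\rho(Q_j\phi)=\rho(\phi)+O(\eta^4)$. Applying the established error bound to each coefficient of $Q_j\phi$ gives the claim for $\rho_\eta(Q_j\phi)$. ∎

## D ADDITIONAL DERIVATIONS FOR SECTION 5

### D.1 Proof of Theorem 4

By Lemma 2(b), error $o(\eta^3)$ forces $\rho G_3=0$, with $G_3$ given by (3).

**Three or more batches.** Suppose the error is $o(\eta^3)$ for every curvature vector in an open set. Let $\gamma_s$ be the law of independent $\theta\sim N(0,1/s)$ and $r\sim N(0,1)$. For $T=T_{\theta^2/2}=\theta\partial_\theta-(r+C\theta)\partial_r$,

$$T^2r^2=4r^2+4C\theta r+2C^2\theta^2,\qquad\gamma_s(T^2r^2)=4+\frac{2C^2}s.$$

Define

$$\Phi(s,x)=\gamma_s\big(E_3[x\theta^2/2]\,r^2\big)+c(s)(x-s)^2,\qquad c(s)=\frac{K(K+1)}{12}\Big(2+\frac{C^2}s\Big).$$

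The condition $\rho(G_3r^2)=0$ reads

$$\sum_i\Phi(\bar a,a_i)=0.\tag{11}$$

For fixed $x$, the first term of $\Phi(s,x)$ is the Gaussian mean of a polynomially bounded function that does not depend on $s$. This is where we use that the integrator sees only one batch. That term is therefore analytic in $s>0$ and bounded as $s\to\infty$. No regularity in $x$ is needed.

Fix $a$ in the open set, and choose $t>0$ such that the set contains every vector within sup-distance $t$ of $a$. For an integer $n\ge1$, put $\delta=t/n$ and $s=\bar a+\delta/K$. For $0\le j<n$, the vectors

$$a+((j+1)\delta,\,0,\,-j\delta,\,0,\dots,0),\qquad a+(j\delta,\,\delta,\,-j\delta,\,0,\dots,0)$$

both lie in the set and have mean $s$. Subtracting their instances of (11) gives

$$\Phi(s,a_1+(j+1)\delta)-\Phi(s,a_1+j\delta)=\Phi(s,a_2+\delta)-\Phi(s,a_2).$$

The increments on the left are thus all equal to $[\Phi(s,a_1+t)-\Phi(s,a_1)]/n$. Note that $1/n=K(s-\bar a)/t$. Equation (11) for $a+(\delta,0,\dots,0)$ now says that

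$$\Xi(s):=\sum_i\Phi(s,a_i)+\frac{K(s-\bar a)}t\big[\Phi(s,a_1+t)-\Phi(s,a_1)\big]$$

vanishes at $s=\bar a+t/(Kn)$.

These zeros accumulate at $\bar a>0$. Since $\Xi$ is analytic, it vanishes on $(0,\infty)$. But, with $c_\infty=K(K+1)/6$,

$$\lim_{s\to\infty}\frac{\Xi(s)}{s^2}=Kc_\infty-2Kc_\infty\ne0.$$

This is a contradiction.

**Two batches.** Let $\mathrm{He}_j$ be the monic Hermite polynomials in $r$. Then

$$T_f\mathrm{He}_4=-4f''(\mathrm{He}_4+3\mathrm{He}_2)-4Cf'\mathrm{He}_3.$$

It follows that the Gaussian mean in $r$ of $T_f^2\mathrm{He}_4$ is $24f''^2$.

For $x\in\{-\frac12,0,\frac12\}$, set

$$V_x=\frac{\theta^2}2-2\log(1+x\cos\theta),\qquad\psi_x=e^{-V_x/2}=e^{-\theta^2/4}(1+x\cos\theta).$$

Let $g_x(\theta)$ be the Gaussian mean in $r$ of $E_3[V_x]\mathrm{He}_4$. If the error were $o(\eta^3)$ on all nine datasets $(V_x,V_y)$, then $\rho(G_3\mathrm{He}_4)=0$ would give

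$$\int\psi_x\psi_y\big[g_x+g_y+3(V_x''-V_y'')^2\big]\,d\theta=0.$$

Sum these equations with weights $w_xw_y$, where $w=(1,-2,1)$. Since $\sum_xw_x\psi_x=0$, only the cross term remains:

$$-6\int\Big(\sum_xw_x\psi_xV_x''\Big)^2d\theta=0.$$

At $\theta=\pi/2$, we have $\psi_x=e^{-\pi^2/16}$ and $V_x''=1+2x^2$. The continuous function in parentheses is nonzero there, a contradiction. ∎

### D.2 Proof of Theorem 5

**An identity for $T_U^2$.** Write $B=B_U$, $L_0=A+D$ and $S=\nabla_r\cdot\nabla_\theta$. Integration by parts gives $\rho A=\rho S=-\rho B$. Also $[[S,B],B]=0$, so

$$\rho AB^2=\rho(2BSB-B^2S)=\rho(SBS-2S^2B).$$

We have $T_U=[L,B]=[L_0,B]$ and $\rho T_U=-\rho BL=\rho AL$. Therefore

$$\rho T_U^2=\rho A(L_0+B)(L_0B-BL_0).$$

Expand this product. Substitute the preceding identity, together with $ABL_0B=ABL_0L-ABL_0^2$. The result is

$$\rho T_U^2=\rho F_U+\rho ABL_0L,\tag{12}$$

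where

$$F_V=AL_0^2B_V-AL_0B_VL_0-AB_VL_0^2-(SB_VS-2S^2B_V)L_0.$$

The operator $F_V$ is linear in $V$, annihilates constants, and has order at most three in $\theta$. Gaussian integration by parts removes all $r$-derivatives from terms containing a $\theta$-derivative, and all but one from the remaining terms. This preserves (12) and linearity in $V$. We may therefore assume that $F_V$ has total order at most three and no term of order zero.

**An additional step.** Let $\kappa=K(K+1)/24$. From here on, $\nabla$ and $\Delta$ act on all of $z$. Put $J_V=\Delta-\nabla H_V\cdot\nabla$, which is affine in $V$ and satisfies $\rho J_U=0$. Define

$$\Omega=-\eta\nabla H_V\cdot\nabla+\eta^2\big[\tfrac12\nabla H_V\cdot\nabla\Delta+\kappa(F_V-T_V^2)\big]=\sum_{1\le|\alpha|\le3}c_\alpha(z)\partial^\alpha.$$

Draw $\xi\sim N(0,I_{2d})$ and set $\omega=\sum_\alpha c_\alpha(z)(2\eta)^{-|\alpha|/2}\mathrm{He}_\alpha(\xi)$, using multivariate Hermite polynomials. Move to $z+\sqrt{2\eta}\,\xi$ with probability $\eta^2\min\{2,\max\{0,1+\omega\}\}$, and otherwise stay at $z$.

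We have $\omega=O(\sqrt\eta)$ in every $L^n$. Truncation changes $1+\omega$ by at most $|\omega|^6$, so its effect on the kernel is $O(\eta^5)$. By Gaussian integration by parts, the kernel is, up to $O(\eta^5)$,

$$I+\eta^2\big(e^{\eta\Delta}-I+\Omega e^{\eta\Delta}\big)=I+\eta^3J_V+\eta^4\big[\tfrac12J_V\Delta+\kappa(F_V-T_V^2)\big].$$

Insert this step immediately after (5) in the corrected integrator. It is Feller, and its increment has mean at most $c\eta^{5/2}$ and $L^n$ norm at most $c_n\sqrt\eta$, uniformly in $z$. The resulting integrator is stable, with

$$E_1=0,\qquad E_2[V]=R_V+J_V,\qquad E_3[V]=\tfrac12J_V\Delta+\kappa(F_V-T_V^2).$$

**The error.** By (4), $\rho G_2=0$. Since $\sum_iT_{U_i-U}^2=\sum_iT_{U_i}^2-KT_U^2$, equation (3) gives

$$G_3=\tfrac12J_U\Delta+\kappa(F_U-T_U^2).$$

By (12), $\rho G_3=-\kappa\,\rho ABL_0L$. Lemmas 1 and 2 now yield

$$e(\phi)=\kappa\eta^3\rho(ABL_0\phi)+O(\eta^4).$$

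If $\phi$ depends only on $\theta$, so does $BL_0\phi=-\nabla U\cdot\nabla\phi$. Then $ABL_0\phi$ is odd in $r$, and the leading term vanishes. ∎
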